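# The Second Simplest Semidefinite Programs are Complete for High-Accuracy Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the cost of solving

$$\min\{\mathrm{tr}(CX) : A(X)=B,\ X \text{ positive semidefinite}\}$$

depends on the form of the linear operator $A$. Vanderbei and Yang solved the case $A(X)=MXM^T$ explicitly. They named

$$A(X)=MXN^T+NXM^T$$

as the next case, and showed that every operator is a sum of such terms. We prove that, for high-accuracy approximate solution, one term is as hard as any number of terms.

Every program of size $s$, given with a bound on an optimal solution, reduces in time $s^{1+o(1)}$ to a one-term program whose matrices have order $s^{1/2+o(1)}$. For $X$ of order $n$, the size is $O(rn^2)$ if there are $r$ dense terms, and $O(n^2+z)$ if the constraints have $z$ nonzero coefficients. The number of bits of precision grows by a polylogarithmic factor, and our time bounds omit a polynomial in that number.

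An $n^\alpha$ algorithm for one-term programs would therefore solve all such programs in time $s^{\alpha/2+o(1)}$. Any $\alpha<4$ would give a subquadratic solver for sparse linear systems. When $\alpha$ is at least the exponent of matrix multiplication, the same conclusions hold for four special families, one of which has a single feasible set in each order.

Key words: semidefinite programming, Lyapunov operator, fine-grained complexity.

AMS 2020 Subject Classification: Primary 90C22, Secondary 68Q25, 15A24

## 1 Introduction.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, and write $X\succeq0$ when $X$ is positive semidefinite. We use $\|\cdot\|$ for the Frobenius norm and for the operator norm that it induces. Our subject is the program

$$\begin{array}{rc}\text{minimize}&\mathrm{tr}(CX)\\ \text{subject to}&A(X)=B\\ &X\succeq0,\end{array}\tag{1.1}$$

where $A$ maps $\mathcal S^n$ linearly to $\mathcal S^m$. We call $n$ its *order* and denote its optimal value by $\mathrm{opt}$.

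Vanderbei and Yang [16] showed that if $A(X)=MXM^T$, then under mild regularity assumptions a few matrix factorizations and products solve (1.1). They also showed that every operator can be written as

$$A(X)=\sum_{e=1}^r\left(M_eXN_e^T+N_eXM_e^T\right),\tag{1.2}$$

and they called the operators with $r=1$ the second simplest.

There are reasons to hope that this next case is easy too. Further explicit solutions were found in [19]. The one-term programs of linear-quadratic control, in which $B$ is semidefinite, are solved by a Riccati equation [18]. Special-purpose solvers exploit the form (1.2) [6, 14, 15], and for single-input control systems an interior-point iteration costs only $O(n^3)$ operations [14]. By comparison, the general-purpose method of [8] takes $n^{2\omega+o(1)}$ operations when there are $\Theta(n^2)$ constraints. Here $\omega$ is the exponent of matrix multiplication; see [12] for recent bounds.

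We show that any fast algorithm for the whole one-term class is a fast algorithm for semidefinite programming in general. Stating this requires two definitions.

*Size.* Suppose that $M_e$ is given by an $a_e\times b_e$ submatrix outside which it vanishes, and $N_e$ by a $c_e\times d_e$ submatrix. The *size* of the program is

$$s=m^2+n^2+\sum_{e=1}^r\left(a_eb_e+c_ed_e+b_ed_e+a_ec_e\right).\tag{1.3}$$

Each term is thus charged for its coefficients and for the entries that it reads and writes. With $r$ dense terms and $m\le n$, we have $s=O(rn^2)$. A program whose scalar constraints have $z$ nonzero coefficients in all can be written with $s=O(n^2+z)$. To do so, give each constraint one off-diagonal position of $B$ and each coefficient one term.

*Precision.* Let $\beta\ge1$ be an integer. The program has *precision* $\beta$ if its data are multiples of $2^{-\beta}$ of absolute value at most $2^\beta$, and some optimal solution has norm at most $2^\beta$. To *solve* it is to find a *$\beta$-solution*, meaning a matrix $X\succeq0$ with

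$$\|A(X)-B\|\le2^{-\beta},\qquad \mathrm{tr}(CX)\le\mathrm{opt}+2^{-\beta}.$$

This is the kind of guarantee that high-accuracy solvers provide [8, 12].

Our main result, Theorem 3, turns any program of size $s$ and precision $\beta$ into a one-term program of size $s^{1+o(1)}$ and precision $\beta\log^{O(1)}s$. A solution of the first is a principal submatrix of any solution of the second. The difficulty lies in the size. Giving each coefficient its own row and column would square it, so the coefficients must be packed densely into matrices of order about $\sqrt s$.

The closest earlier results we know are the completeness theorems of Kyng and Zhang for structured linear systems [10] and of Ding, Kyng and Zhang for two-commodity flow [5]. Like those, ours compares problems and gives no unconditional lower bound. It concerns approximate solutions only. Note also that (1.3) counts all $n^2$ entries of $X$, even if the program is block diagonal.

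## 2 Linear Operators as Chains.

Fix a program of size $s$ and precision $\beta$. The letter $\phi$ stands for a quantity bounded by $2^{O(\sqrt{\log s})}$, not always the same one. A number is *short* if it is a multiple of $2^{-b}$ of absolute value at most $2^b$, where $b=\beta\log^{O(1)}s$. A matrix is *admissible* if it has at most $\phi\sqrt s$ rows and columns, has short entries, and can be written down in $\phi s\beta^{O(1)}$ bit operations. All implied constants are absolute.

A *link* is an operator

$$U\mapsto\sum_i P_iUQ_i^T$$

between spaces of rectangular matrices, with at most $\phi$ terms and with admissible $P_i,Q_i$. A *chain* is a composition of $\log^{O(1)}s$ links.

The adjoint of a chain is a chain, and so is a composition of $\log^{O(1)}s$ chains. A sum of that many chains is also a chain. To see this, equalize their lengths with identity links, map $U$ to $U\oplus\cdots\oplus U$, run one chain on each diagonal block, and add the blocks. We shall nest these rules only to bounded depth.

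Let $p$ be the least power of two with $p^2\ge16s$. Our first lemma performs many independent products by means of one large product. The quadratic weight that separates them comes from the constructions of Behrend [1], Ruzsa and Szemerédi [11] and Strassen [13]. We need, in addition, that the encoding and decoding are chains.

**Lemma 1** *Let $\mu\le p$ be a power of two, and cut $p\times p$ matrices into $\mu\times\mu$ blocks. If $K=(K_{vw})$ is admissible, then the operator $(U_{vw})\mapsto(K_{vw}U_{vw})$ is a chain.*

**Proof.** We may assume that $\mu<p$. Put

$$d=\left\lceil\sqrt{\log_2(p/\mu)}\,\right\rceil,\qquad q=2^d,\qquad h=4dq^2.$$

Since $q^d\ge p/\mu$, we can pad with zero blocks and let $v$ and $w$ range over $V=\{0,\dots,q-1\}^d$.

We work with block matrices whose columns are indexed by $w\in V$ and whose rows are indexed by pairs

$$(u,t)\in\{0,\dots,2q-1\}^d\times\mathbb Z/h\mathbb Z.$$

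They have $\mu(2q)^dh\le\phi\sqrt s$ scalar rows.

Fix a coordinate $i$, and suppose that the blocks in column $w$ are to be permuted in a way that depends only on $w_i$. This operation is the link $U\mapsto\sum_{a=0}^{q-1}\Pi_aUE_a$, where $\Pi_a$ is a permutation matrix and $E_a$ projects onto the columns with $w_i=a$. Hence each of steps 2, 4 and 5 below takes $d$ links. The other steps take one link each.

1. Place $U_{vw}$ in row $(v,0)$ of column $w$, with zeros elsewhere.
2. In column $w$, move row $(u,t)$ to row $(u,\,t+2u^Tw)$.
3. Multiply on the left by the matrix whose block in row $(u,\,t+\|u-v\|^2)$ and column $(v,t)$ is $K_{v,u-v}$ whenever $v,\,u-v\in V$. Its other blocks are zero.
4. In column $w$, move row $(u,t)$ to row $(u,\,t-2u^Tw+\|w\|^2)$.
5. In column $w$, move row $(u,t)$ to row $((u-w)\bmod 2q,\ t)$.
6. Keep only the rows $(v,0)$ with $v\in V$.

After step 4, the product $K_{v,u-v}U_{vw}$ contributes to row $(u,t)$ of column $w$, where

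$$t=2v^Tw+\|u-v\|^2-2u^Tw+\|w\|^2=\|u-v-w\|^2.$$

This integer is less than $h$, so it vanishes modulo $h$ exactly when $u=v+w$. The surviving product is $K_{vw}U_{vw}$, and step 5 moves it to row $(v,0)$. $\square$

Taking $\mu=1$, we see that entrywise multiplication $U\mapsto K\circ U$ is a chain. We combine this with a permutation network, much as is done for butterfly matrices in [4]. Call an operator on $p\times p$ matrices a *routing* if each output entry is a listed, possibly empty, sum of input entries, with at most $p^2$ summands altogether.

**Lemma 2** *Every routing is a chain.*

**Proof.** Consider first a permutation of the entries. Label each position by the $2\log_2p$ bits of its row and column numbers. By [3, 17], the permutation is a product of $O(\log p)$ permutations, each of which changes at most one specified bit. The factors can be found in $O(p^2\log p)$ steps. Each has the form

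$$U\mapsto K\circ U+K'\circ U',$$

where $K,K'$ are zero-one matrices and $U'$ is obtained from $U$ by flipping that bit in every label. This flip permutes either the rows or the columns, so it is a link. Thus permutations are chains.

Next consider a *copying*, in which each output entry is zero or equal to one input entry. Move each needed entry to one of its destinations and erase everything else. Then repeatedly copy filled destinations to distinct unfilled destinations of the same entry, filling as many as possible. Each round has the form $U\mapsto U+\pi(K\circ U)$, where $\pi$ permutes the entries. For each entry, a round doubles the number of filled destinations or fills them all. Hence $2\log_2p$ rounds suffice.

A general routing is a copying, which gives every summand its own position, followed by the adjoint of a copying, which adds the summands. $\square$

**Theorem 1** *The operator $U\mapsto A(U+U^T)$ on $n\times n$ matrices is a chain.*

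**Proof.** Use a $p\times p$ matrix as a memory with $p^2$ cells. Let $\bar M_e$ and $\bar N_e$ be the given submatrices of $M_e$ and $N_e$. One routing stores, for each $e$, the $b_e\times d_e$ submatrix $X_e$ of $U+U^T$ that term $e$ reads. Another assembles the answer from the products $\bar M_eX_e\bar N_e^T$ and their transposes. It remains to form these products.

The matrices $\bar M_eX_e$ and $X_e\bar N_e^T$ have $a_ed_e$ and $b_ec_e$ entries. Since

$$(a_ed_e)(b_ec_e)=(a_eb_e)(c_ed_e),$$

one of them has at most $\max(a_eb_e,c_ed_e)$ entries. We form that one first. Routings can transpose stored matrices, so the task consists of two rounds of independent products. In each product a constant $a\times b$ matrix multiplies a stored $b\times c$ matrix. By (1.3), the numbers $\max(ab,bc,ca)$ sum to at most $s$ in each round.

For one such product, let $\mu$ be the largest power of two not exceeding $\min(a,b,c)$. Pad both factors with zeros and cut them into $\mu\times\mu$ blocks. The product is then assembled from at most $8abc/\mu^3$ block products, which occupy at most

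$$8abc/\mu\le16\max(ab,bc,ca)$$

cells. All block products of a round therefore occupy at most $p^2$ cells.

For a fixed $\mu$, route the right factors of these block products to distinct blocks of the memory. Apply Lemma 1, and route the results to the sums to which they belong. Adding the resulting chains over the $O(\log s)$ values of $\mu$ completes the round. $\square$

## 3 An Inequality with Six Matrix Unknowns.

For a square matrix $U$ of order at least $n$, let $[U]$ denote its leading $n\times n$ block. We shall use a space $\mathcal Y$ of matrices

$$Y=\bigoplus_{j=1}^6\begin{bmatrix}0&Y_j\\ Y_j^T&0\end{bmatrix},\tag{3.1}$$

in which each $Y_j$ ranges over all matrices of a fixed shape. The next theorem describes the feasible set of (1.1) exactly by one inequality in these unknowns. Its block constructions are of a kind familiar from the theory of matrix problems [2].

**Theorem 2** *There are a space $\mathcal Y$ as in (3.1), admissible matrices $F=F^T$ and $H$, and a short number $\gamma\ge1$ such that $\mathcal F(Y)=F+HYH^T$ has the following properties:*

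1. *if $A(X)=B$, then $\mathcal F(Y)=X\oplus0$ for some $Y\in\mathcal Y$ with $\|Y\|\le\gamma\|X\|$;*
2. *if $Y\in\mathcal Y$, $\epsilon\ge0$ and $\mathcal F(Y)\succeq-\epsilon I$, then $\|A([\mathcal F(Y)])-B\|\le\gamma\epsilon$.*

**Proof.** Let $T_\ell\cdots T_1$ be the chain of Theorem 1, padded with zeros so that every link acts on square matrices of one order. Let $U$ be a matrix with diagonal blocks $U_0,\dots,U_{\ell-1}$ of that order. Consider the equations

$$U_j-T_j(U_{j-1})=0\quad(1\le j<\ell),\qquad T_\ell(U_{\ell-1})=B\oplus0.$$

Placing them along a block diagonal gives a single equation

$$\sum_{i=1}^tP_iUQ_i^T=G,\tag{3.2}$$

with $t\le\phi$ and with admissible square coefficients.

Let $\nu\ge1$ be a short bound on the norms of the links. Because $\ell=\log^{O(1)}s$, the number $\gamma_0=\ell\nu^\ell$ is short. If $A(X)=B$, then starting from $U_0=\frac12X\oplus0$ gives a block diagonal solution of (3.2) with $\|U\|\le\gamma_0\|X\|$. For arbitrary $U$ we have

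$$T_\ell(U_{\ell-1})-T_\ell\cdots T_1(U_0)=\sum_{j=1}^{\ell-1}T_\ell\cdots T_{j+1}\big(U_j-T_j(U_{j-1})\big),$$

and hence

$$\|A([U]+[U]^T)-B\|\le\gamma_0\Big\|\sum_iP_iUQ_i^T-G\Big\|.\tag{3.3}$$

We now remove the repeated occurrences of $U$. Introduce unknowns $Z,Z'$ with $t\times t$ blocks, each block of the order of $U$. Let $\Sigma$ be the downward block shift, so that $\Sigma^t=0$, and let $E$ be the first block column of the identity. With $P=[P_1\ \cdots\ P_t]$ and $Q=[Q_1\ \cdots\ Q_t]$, define

$$R_1=Z-Z',\qquad R_2=Z-\Sigma Z'\Sigma^T-EUE^T,\qquad R_3=PZQ^T-G.$$

Then $Z-\Sigma Z\Sigma^T=EUE^T+R_2-\Sigma R_1\Sigma^T$. Multiply on the left by $\Sigma^i$ and on the right by its transpose, and sum over $0\le i<t$. This gives

$$\|Z-I_t\otimes U\|\le t(\|R_1\|+\|R_2\|).$$

Since $P(I_t\otimes U)Q^T=\sum_iP_iUQ_i^T$, inequality (3.3) yields

$$\|A([U]+[U]^T)-B\|\le\gamma_0\Big(\|R_3\|+t\|P\|\|Q\|(\|R_1\|+\|R_2\|)\Big).\tag{3.4}$$

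Conversely, if $U$ solves (3.2), then all three residuals vanish at $Z=Z'=I_t\otimes U$.

Put $(Y_1,Y_2,Y_3)=(U,Z,Z')$ and consider the four symmetric matrices

$$[U]+[U]^T,\qquad\begin{bmatrix}0&R_i\\R_i^T&0\end{bmatrix}\quad(i=1,2,3),\tag{3.5}$$

numbered from $0$ to $3$. No unknown occurs twice in any of $[U],R_1,R_2,R_3$. Matrix number $i$ therefore has the form

$$F_i+\sum_{j=1}^3\left(H_{ij}Y_jH_{ij}'^{\,T}+H'_{ij}Y_j^TH_{ij}^T\right).$$

Let $F=F_0\oplus\cdots\oplus F_3$. For $j\le3$, let $H_j$ be the vertical stack of $H_{0j},\dots,H_{3j}$, and define $H_j'$ likewise. For $j=4,5,6$, choose zero-one matrices $H_j,H_j'$ so that $H_jY_jH_j'^{\,T}$ places $Y_j$ in the whole part of block row $j-3$ to the left of the diagonal block. Finally set

$$H=[H_1\ H_1'\ \cdots\ H_6\ H_6'].$$

The diagonal blocks of $\mathcal F(Y)$ are the matrices (3.5). Its other blocks can be cancelled by choosing $Y_4,Y_5,Y_6$ as linear functions of $Y_1,Y_2,Y_3$, and these functions have norms bounded by a short number. This proves the first property.

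If $\mathcal F(Y)\succeq-\epsilon I$, then every singular value of every $R_i$ is at most $\epsilon$. The second property now follows from (3.4). $\square$

## 4 The Semidefinite Program for One Term.

The construction in this section uses only the following.

**Assumptions.**

1. The program (1.1) is given in the form (1.2) and has size $s$.
2. Its data are multiples of $2^{-\beta}$ of absolute value at most $2^\beta$.
3. It has an optimal solution $X^*$ with $\|X^*\|\le2^\beta$.

We first express the inequality of Theorem 2 through a singular Lyapunov equation. We then enlarge the equation so that the resulting program is strictly feasible.

Let $\Lambda'$ be the diagonal matrix that equals $j$ on the rows of (3.1) containing $Y_j$, and $-j$ on the rows containing $Y_j^T$. Define

$$\Lambda=\begin{bmatrix}7I&0\\0&\Lambda'\end{bmatrix},\qquad S=\begin{bmatrix}I&H\\0&I\end{bmatrix},\qquad L=S\Lambda S^{-1}=\begin{bmatrix}7I&H\Lambda'-7H\\0&\Lambda'\end{bmatrix}.$$

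These matrices have order $k\le\phi\sqrt s$. The operator $W\mapsto\Lambda W+W\Lambda$ multiplies each entry by an integer. Its kernel in $\mathcal S^k$ is $\mathcal N=\{0\oplus Y:Y\in\mathcal Y\}$, and so

$$\mathrm{dist}(W,\mathcal N)\le\|\Lambda W+W\Lambda\|.\tag{4.1}$$

Each scalar parameter below is a short power of two, chosen from the bounds already available. Take $\sigma\ge1+\|H\|$, which bounds the spectral norms of $S$ and $S^{-1}$, and take $\rho\ge\gamma2^\beta$. Choose $\epsilon$ so that

$$\big(2\gamma+(\sqrt n+1)\|A\|\big)\epsilon\le2^{-\beta},\qquad\epsilon\,|\mathrm{tr}\,C|\le2^{-\beta-1}.\tag{4.2}$$

Then choose $\tau\ge\rho+\sigma^2\rho^2/\epsilon$, and put

$$\delta=\epsilon/\sigma^4,\qquad D=(F+\epsilon I)\oplus\tau I,\qquad\hat B=LD+DL^T.$$

Forming $L$ and $\hat B$ takes $O(k^2)$ operations on short numbers, since no two dense blocks are multiplied.

For $W\in\mathcal S^k$ we have

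$$LW+WL^T-\hat B=S(\Lambda\tilde W+\tilde W\Lambda)S^T,\qquad\tilde W=S^{-1}(W-D)S^{-T}.\tag{4.3}$$

The solutions of $LW+WL^T=\hat B$ are therefore the matrices

$$W(Y)=D+S(0\oplus Y)S^T=\begin{bmatrix}\mathcal F(Y)+\epsilon I&HY\\YH^T&\tau I+Y\end{bmatrix},\qquad Y\in\mathcal Y.$$

Let $Y^*$ correspond to $X^*$ as in Theorem 2, and put $W^*=W(Y^*)$. We have $\mathcal F(Y^*)\succeq0$, $\|Y^*\|\le\rho$ and $\epsilon(\tau-\rho)\ge\|HY^*\|^2$. A Schur complement shows that $W^*$ is positive semidefinite. Also $[W^*]=X^*+\epsilon I$. Thus

$$W^*\succeq0,\qquad\mathrm{tr}(C[W^*])\le\mathrm{opt}+2^{-\beta-1}.\tag{4.4}$$

In the other direction, suppose that $W\succeq0$ satisfies the Lyapunov equation to within $\delta$. By (4.1) and (4.3), some $Y\in\mathcal Y$ has

$$\|W-W(Y)\|\le\sigma^4\delta=\epsilon.$$

Comparing upper left blocks gives $\mathcal F(Y)\succeq-2\epsilon I$ and $\|[W]-[\mathcal F(Y)]\|\le(\sqrt n+1)\epsilon$. Theorem 2 and (4.2) now give

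$$W\succeq0,\quad\|LW+WL^T-\hat B\|\le\delta\quad\Longrightarrow\quad\|A([W])-B\|\le2^{-\beta}.\tag{4.5}$$

We can now write down the one-term program. For a large parameter $\kappa$, set

$$\hat M=[L\ \ I],\qquad\hat N=[I\ \ 0],\qquad\hat C=(C\oplus0)\oplus\kappa I,\qquad\hat X=\begin{bmatrix}W&V\\V^T&Z\end{bmatrix},$$

where all the blocks, including $C\oplus0$, have order $k$. The program is

$$\begin{array}{rc}\text{minimize}&\mathrm{tr}(\hat C\hat X)\\ \text{subject to}&\hat M\hat X\hat N^T+\hat N\hat X\hat M^T=\hat B\\ &\hat X\succeq0.\end{array}\tag{4.6}$$

Its operator is $\hat A(\hat X)=LW+WL^T+V+V^T$. The matrix $W^*\oplus0$ is feasible, so by (4.4) the infimum in (4.6) is at most $\mathrm{opt}+2^{-\beta-1}$. A strictly feasible point is

$$W=I,\qquad V=\tfrac12(\hat B-L-L^T),\qquad Z=(1+\|V\|^2)I.$$

To control $V$ we use a dual feasible point, which is needed only in the analysis. Take $\theta\ge\sigma^2(\|C\|+2)$ and let

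$$\hat Y=-\tfrac{\theta}{2}S^{-T}\Lambda^{-1}S^{-1}.$$

Then $L^T\hat Y+\hat YL=-\theta S^{-T}S^{-1}$. Let $y\ge1$ be a short bound on $\|\hat Y\|$. If $\kappa\ge2y^2$, the dual slack satisfies

$$\hat C-\hat A^T(\hat Y)=\begin{bmatrix}(C\oplus0)+\theta S^{-T}S^{-1}&-\hat Y\\-\hat Y&\kappa I\end{bmatrix}\succeq\begin{bmatrix}I&0\\0&\frac\kappa2I\end{bmatrix},\tag{4.7}$$

because its upper left block is at least $2I$. In particular the dual is strictly feasible.

Choose $\Gamma\ge2^\beta\|C\|+1+y(\|\hat B\|+1)$, and note that $\Gamma$ does not depend on $\kappa$. Suppose that $\hat X\succeq0$ has residual at most $1$ and objective value at most $\mathrm{opt}+1$. Taking its inner product with (4.7), we get

$$\mathrm{tr}\,W+\tfrac\kappa2\,\mathrm{tr}\,Z\le\mathrm{tr}(\hat C\hat X)-\mathrm{tr}\big(\hat Y\hat A(\hat X)\big)\le\Gamma.\tag{4.8}$$

By compactness, (4.6) has an optimal solution, and its norm is at most $\Gamma$. Since $V_{ij}^2\le W_{ii}Z_{jj}$, inequality (4.8) also gives

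$$\|V\|\le\Gamma\sqrt{2/\kappa}.$$

Fix $\kappa\ge\max(2y^2,\,32\Gamma^2/\delta^2)$, so that $\|V\|\le\delta/4$. Then fix $\hat\beta=\beta\log^{O(1)}s$ so large that (4.6) has precision $\hat\beta$ and

$$2^{-\hat\beta}\le\min(\delta/2,\ 2^{-\beta-1}).$$

Any $\hat\beta$-solution $\hat X$ of (4.6) satisfies

$$\mathrm{tr}(C[W])\le\mathrm{tr}(\hat C\hat X)\le\mathrm{opt}+2^{-\beta},$$

and consequently

$$\|LW+WL^T-\hat B\|\le2^{-\hat\beta}+2\|V\|\le\delta.$$

By (4.5), the matrix $[\hat X]=[W]$ is a $\beta$-solution of (1.1). This establishes our main result.

**Theorem 3** *From any program (1.1) of size $s$ and precision $\beta$, one can construct in $s\,2^{O(\sqrt{\log s})}\beta^{O(1)}$ bit operations a one-term program (4.6) such that:*

1. *its order is at most $\sqrt s\,2^{O(\sqrt{\log s})}$, and it has precision $\hat\beta=\beta\log^{O(1)}s$;*
2. *the matrix obtained by stacking $\hat M$ on $\hat N$ is square and invertible, and both (4.6) and its dual are strictly feasible;*
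3. *the leading $n\times n$ block of every $\hat\beta$-solution of (4.6) is a $\beta$-solution of (1.1).*

In particular, $r$ dense terms of order $n$ can be replaced by one term of order $(n\sqrt r)^{1+o(1)}$. The second property shows that rank and feasibility assumptions like those of [16] do not make the one-term case easier.

## 5 Programs with Special Operators.

At the cost of a few matrix products, the dense coefficients can be moved out of the operator. Below, $X_{ij}$ denotes a block of $X$ in a partition into equal square blocks, and $J=\begin{bmatrix}0&I\\I&0\end{bmatrix}$. Consider the programs with these constraints:

- (a) $MXN^T+NXM^T=B$, with $m\le n$;
- (b) $X_{12}+X_{21}=J$;
- (c) $\Lambda X+X\Lambda=B$, with $\Lambda$ diagonal;
- (d) $X_{11}+X_{22}=B$;
- (e) $X_{11}-X_{22}=B_+$ and $X_{11}-X_{33}=B_-$, with $C$ block diagonal.

In (b) only the objective varies. Family (c) consists of positive semidefinite completion problems, and (d) prescribes a partial trace. Family (e) asks for a cheapest common upper bound of three symmetric matrices. This is the dual form of the problem of discriminating three quantum states, whose two-state version has an explicit solution [7].

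**Theorem 4** *Let $\alpha\ge\omega$, and fix any one of the families (a)–(e). The following are equivalent:*

1. *its programs of order $n$ and precision $\beta$ can be solved in $n^{\alpha+o(1)}\beta^{O(1)}$ bit operations;*
2. *all programs of size $s$ and precision $\beta$ can be solved in $s^{\alpha/2+o(1)}\beta^{O(1)}$ bit operations.*

**Proof.** A program of order $n$ in any of these families has size $O(n^2)$, so the second statement implies the first. For (a), the converse follows from Theorem 3.

For the other families we continue with the notation of Section 4. Each construction uses a bounded number of products of matrices of order $O(k)$ with short entries. These cost $k^{\omega+o(1)}\beta^{O(1)}$ bit operations. By a *precise* solution we mean one whose precision is a sufficiently large number of the form $\beta\log^{O(1)}s$. We may assume that its entries are short: solve to higher precision, round, and add a small multiple of $I$.

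*Family (b).* The stack of $\hat M$ on $\hat N$ is

$$\Omega=\begin{bmatrix}L&I\\I&0\end{bmatrix},\qquad\text{with}\qquad\Omega^{-1}=\begin{bmatrix}0&I\\I&-L\end{bmatrix}.$$

The substitution $X=\Omega\hat X\Omega^T$ turns the constraint of (4.6) into $X_{12}+X_{21}=\hat B$. Append $k$ new indices to each of the two block rows and columns, and replace $\hat B$ by

$$\begin{bmatrix}\hat B&I\\I&0\end{bmatrix}=RJR^T,\qquad R=\begin{bmatrix}I&\hat B/2\\0&I\end{bmatrix}.$$

Add to the objective $\zeta^2$ times the sum of the new diagonal entries. Deleting the new indices from a positive semidefinite matrix increases neither its residual nor its objective value.

Conversely, an old feasible matrix can be extended. Pad it with zeros and add

$$\begin{bmatrix}\zeta I&I\\I&\zeta^{-1}I\end{bmatrix}$$

on the old indices of the first block and the new indices of the second. The objective changes by at most a short multiple of $\zeta$, and we choose $\zeta$ to make this at most $2^{-\hat\beta-1}$. A precise solution of the enlarged program then restricts to a $\hat\beta$-solution of the old one.

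Consider the feasible matrices whose objective value exceeds the old optimum by at most $2^{-\hat\beta-1}$. Their old part is bounded by (4.8), and their new part has trace at most $\zeta^{-2}$. So an optimal solution exists and has a short bound on its norm. Finally, congruence by $R^{-1}\oplus R^{-1}$ changes the right-hand side to $J$. It changes norms and residuals by at most short factors.

*Family (c).* Put

$$D'=S^{-1}DS^{-T},\qquad C'=S^T(C\oplus0)S+\theta I\succeq I,\qquad W_*'=D'+(0\oplus Y^*).$$

Then $W'_*=S^{-1}W^*S^{-T}\succeq0$. Let $c_*=\mathrm{tr}(C'W'_*)$, and let $\Gamma'$ be a short bound on $c_*+1$. Choose $\eta$ so that

$$14\sigma^2\eta\le\delta,\qquad(1+\theta\sqrt k)\eta\le2^{-\beta-1}.$$

Call a matrix $W'\succeq0$ *good* if

$$\mathrm{dist}(W'-D',\mathcal N)\le\eta,\qquad\mathrm{tr}(C'W')\le c_*+\eta.$$

For good $W'$, the matrix $W=SW'S^T$ satisfies the hypothesis of (4.5), by (4.3). The elements of $\mathcal N$ have trace zero, so

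$$\mathrm{tr}(C[W])=\mathrm{tr}(C'W')-\theta\,\mathrm{tr}\,W'\le\mathrm{tr}(C[W^*])+(1+\theta\sqrt k)\eta.$$

By (4.4) and (4.5), $[W]$ is a $\beta$-solution of (1.1). It is therefore enough, here and in the remaining cases, to find a good matrix.

Minimize $\mathrm{tr}(C'X)$ subject to $\Lambda X+X\Lambda=\Lambda D'+D'\Lambda$. The matrix $W_*'$ is feasible, and every feasible matrix has trace $\mathrm{tr}\,D'$. By (4.1), a precise solution is good.

*Family (d).* Obtain $\Theta$ from $\Lambda$ by replacing the diagonal entries $7$, $j$ and $-j$ by $1$, $2^j$ and $-2^{-j}$, for $1\le j\le6$. The operator $W\mapsto W+\Theta W\Theta$ acts entrywise and has kernel $\mathcal N$. Its nonzero multipliers have absolute value at least $1/2$.

Take the right-hand side $D'+\Theta D'\Theta$, which fixes $\mathrm{tr}\,X$. Write $X_{ij}=U_iU_j^T$, and minimize

$$\mathrm{tr}(C'X_{11})+\kappa'\|U_2-\Theta U_1\|^2,$$

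which is a linear function of $X$. Choosing $X_{11}=W'_*$ and $U_2=\Theta U_1$ gives a feasible matrix of value $c_*$. A precise solution thus has $\mathrm{tr}(C'X_{11})\le c_*+\eta$ and

$$\|U_1\|^2+\kappa'\|U_2-\Theta U_1\|^2\le\Gamma'.$$

For $\kappa'\ge1$, it follows that

$$\|X_{22}-\Theta X_{11}\Theta\|\le129\,\Gamma'/\sqrt{\kappa'}.$$

Choose $\kappa'$ to make this at most $\eta/4$. If the residual is also at most $\eta/4$, then $\mathrm{dist}(X_{11}-D',\mathcal N)\le\eta$, and $X_{11}$ is good.

*Family (e).* Let $\lambda_1,\dots,\lambda_k$ be the diagonal entries of $\Lambda$. For a large power of two $t$, put

$$\Delta_\pm=\mathrm{diag}\big(t^{1\pm4\lambda_i}\big),\qquad B_\pm=D'-\Delta_\pm^2.$$

In terms of $X_+=\Delta_+^{-1}X_{22}\Delta_+^{-1}$ and $X_-=\Delta_-^{-1}X_{33}\Delta_-^{-1}$, the constraints say that

$$X_\pm=I+\Delta_\pm^{-1}(X_{11}-D')\Delta_\pm^{-1}.\tag{5.1}$$

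Here the $(i,j)$ entry of $X_{11}-D'$ is multiplied by $t^{-2\mp4(\lambda_i+\lambda_j)}$. At the positions that are free in $\mathcal N$, both multipliers equal $t^{-2}$. At every other position, one of them is at least $t^2$.

Choose $\zeta'\le\eta/(4k)$ and minimize

$$\mathrm{tr}(C'X_{11})+\zeta'(\mathrm{tr}\,X_++\mathrm{tr}\,X_-).$$

If $t^2\ge\rho$, then $X_{11}=W'_*$ gives a block diagonal feasible matrix of value at most $c_*+\eta/2$. The objective matrix is at least a short positive multiple of $I$. Hence the optimum is attained, with a short bound on its norm.

A precise solution has $\mathrm{tr}(C'X_{11})\le c_*+\eta$ and $\|X_\pm\|\le\Gamma'/\zeta'$, and it satisfies (5.1) to within $1$. Therefore

$$\mathrm{dist}(X_{11}-D',\mathcal N)\le2\big(\Gamma'/\zeta'+\sqrt k+1\big)/t^2.$$

A short $t$ makes this at most $\eta$, and then $X_{11}$ is good. $\square$

We close with an application that indicates how far the one-term case is likely to be from an explicit solution. Take a linear system $Kx=b$ with $z$ nonzero coefficients, no zero rows or columns, and $\beta$-bit integer data. Suppose that it has a solution of norm at most $2^\beta$. Store $x$ in the off-diagonal block of a matrix $X$ of order $2\lceil\sqrt z\,\rceil$, leave the diagonal blocks unconstrained, and take $C=0$. This is a program of size $O(z)$ and precision $\beta+O(\log 2z)$.

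By Theorem 3, an algorithm that solves one-term programs in $n^{\alpha}\beta^{O(1)}$ bit operations, with $2\le\alpha<4$, would find $x$ with $\|Kx-b\|\le2^{-\beta}$ in

$$z^{\alpha/2+o(1)}\beta^{O(1)}$$

bit operations. The best bound we know for general sparse systems is quadratic in $z$ [9]. A cubic algorithm for the second simplest semidefinite programs, matching the classical cost of the formula for the simplest ones, would lower that exponent from $2$ to $3/2$.
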